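\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Robust Integer Programming\\ with Small Graver Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Onn showed that max-min integer programming over an integer box of costs is
NP-hard even when the Graver basis is part of the input. His bases have
exponentially large entries. We find the exact threshold: the problem is
polynomial when the entries have absolute value at most $1$, and NP-hard when
they have absolute value at most $2$. Under the Exponential Time Hypothesis it
also has no pseudo-polynomial algorithm, even with such a basis given.
We derive consequences for $n$-fold programs and for approximation.
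\end{abstract}

\section{Introduction}

In robust integer programming one player picks an integer point, another picks a
linear cost, and the first pays the second; see \cite{KY} for background. This
note concerns the version in which the cost is picked first. As in Onn
\cite{Rob}, the points and the costs come from nonempty sets
$$X:=\{x\in\Z^n:\ Ax=b,\ l\leq x\leq u\}\ ,\qquad
  C:=\{c\in\Z^n:\ d\leq c\leq e\}\ ,$$
where all data are integer. The {\em max-min problem} is
\begin{equation}\label{Problem}
\max_{c\in C}\varphi(c)\ ,\qquad\mbox{where}\quad \varphi(c):=\min_{x\in X}cx\ .
\end{equation}
Suppose that the {\em Graver basis} $\G(A)$, defined in Section 2, is listed in
the input. Then $\varphi(c)$ and a minimizer can be computed in polynomial time
\cite{HOW}, \cite[Theorem 3.12]{Onn}. In this setting Onn \cite{Rob} proved that
$\min_X\max_C$ is polynomial as well, whereas \eqref{Problem} is NP-hard.

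His reduction is from the partition problem. It has $C\subseteq\{0,1\}^n$, and
the large numbers to be partitioned show up as entries of $A$ and of $\G(A)$.
The usual applications of Graver bases are quite different. There the
{\em Graver norm} $g_\infty(A)$, the largest absolute value of an entry in
$\G(A)$, is small, and bounds on it underlie much of the later algorithmic theory
\cite{EHK}. Two improvements therefore remain conceivable: a polynomial algorithm
for \eqref{Problem} when the Graver norm is bounded, and a pseudo-polynomial
algorithm in general, like the one for partition. Later hardness results for robust
optimization, such as \cite{GW,PKGH}, do not supply a Graver basis and so exclude
neither. We know of no earlier strengthening of Onn's bound for \eqref{Problem}
with the basis given.

We give lower bounds against both improvements. Below, ETH is the Exponential
Time Hypothesis. We use only its consequence that $3$-colorability of graphs with
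$s$ vertices cannot be decided in time $2^{o(s)}$ \cite{IPZ}.

\begin{theorem}\label{Main}
Let $N$ be the length of the input, including the listed Graver basis.
The max-min problem \eqref{Problem} has the following complexity.
\begin{center}\upshape
\begin{tabular}{|c|cc|}
\hline
 & $g_\infty(A)\leq1$ & $g_\infty(A)\leq2$ \\
\hline
any box $C$ & polynomial & NP-hard \\
box $C\subseteq\{0,1\}^n$ & polynomial &
   no $N^{o(\log N/\log\log N)}$ time, under ETH \\
\hline
\end{tabular}
\end{center}
Both lower bounds hold even if all entries of $A,b,l,u$ are in $\{0,\pm1\}$
and one only has to decide whether the optimal value is $0$ or negative.
\end{theorem}

The range of the variables cannot be narrowed to $\{0,1\}$, since $c=e$ is optimal
whenever all points of $X$ are nonnegative. The integrality of the costs is also
essential, since over a real box the problem is polynomial (see the proof of
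Corollary \ref{Approx}).

The first column of the table is a routine consequence of total unimodularity;
Frank and Murota \cite{FM} give a much more general integer min-max formula.
Our contribution is the second column. We make the cost player solve a system of
incongruences, a source of hardness due to Stockmeyer and Meyer \cite{SM}.
Jansen, Klein and Lassota \cite{JKL} used residues, and an encoding of moduli by
small coefficients, to prove lower bounds for two-stage stochastic programs.
Such an encoding, if placed in $A$, brings the moduli back as Graver entries.
We place it instead in the set of best responses of the $X$ player. This set is
controlled by the bounds and the costs, which have no effect on $\G(A)$.

Section 2 contains the construction and the proof of Theorem \ref{Main}.
Section 3 applies the construction to $n$-fold programs and to approximation.

\section{Proof}

Write $x\sqsubseteq y$ if each $x_i$ lies in the closed interval between $0$ and
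$y_i$. A nonzero integer vector $y\in\ker A$ belongs to the {\em Graver basis}
$\G(A)$ if no other nonzero integer vector $x\in\ker A$ satisfies
$x\sqsubseteq y$.

Our matrices are assembled from identical pieces. A {\em brick of order $t$} has
$t^2$ variables, namely $y_1,\dots,y_t$ and $\sigma_{ij},\delta_{ij}$ for $i<j$,
subject to
\begin{equation}\label{Brick}
y_i+y_j-\sigma_{ij}=1\ ,\qquad y_i-y_j-\delta_{ij}=0\ ,\qquad 1\leq i<j\leq t\ .
\end{equation}
We call $y_1$ the {\em port} of the brick. Given a loopless directed multigraph
$H$, put one brick on each arc, and require the ports to form a circulation: at
each node, the entering ports and the leaving ports have the same sum. Let
$A(H,t)$ be the matrix of all these equations. Its entries are in $\{0,\pm1\}$.

The first lemma combines cycle decomposition with rounding to signs, a device
familiar from the half-integrality of vertex packing \cite{NT}.

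\begin{lemma}\label{Graver}
If $H$ has $K$ nodes and $E\geq1$ arcs, then $g_\infty(A(H,t))\leq2$.
The Graver basis has at most $(E3^t)^K$ elements and can be listed in time
polynomial in this bound.
\end{lemma}

\begin{proof}
In an integer kernel vector, each brick has the form
$$[y]:=\big(y,\ (y_i+y_j)_{i<j},\ (y_i-y_j)_{i<j}\big)\ ,\qquad y\in\Z^t\ .$$
For integers $v,w$ the number $\sign v+\sign w$ lies between $0$ and $v+w$.
Indeed, it is $0$ if $vw<0$, and the claim is clear if $vw\geq0$. Taking
$v=y_i$ and $w=\pm y_j$ gives $[\sign y]\sqsubseteq[y]$, where the sign is taken
entrywise.

Let $x$ be a Graver element, with brick $[y^\alpha]$ on arc $\alpha$. If all its
ports vanish, let $S$ consist of one arc with $y^\alpha\neq0$. Otherwise, reverse
the arcs with negative port and delete those with zero port. The remaining arcs
carry a positive circulation, so they contain a simple directed cycle; let $S$
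be its arc set. In both cases $|S|\leq K$. The vector $x'$ with bricks
$[\sign y^\alpha]$ on $S$ and $0$ elsewhere is a nonzero kernel vector, and
$x'\sqsubseteq x$. Hence $x=x'$.

Thus every Graver element has at most $K$ nonzero bricks, each of the form $[y]$
with $y\in\{0,\pm1\}^t$. There are at most $(E3^t)^K$ such vectors, and their
entries lie in $[-2,2]$. List those that are nonzero and in the kernel. Every
nonzero integer kernel vector dominates a Graver element in the order
$\sqsubseteq$, so the minimal members of this list are exactly the Graver basis.
\end{proof}

Next we make a brick of logarithmic order test one incongruence. Once bounds on a
brick are fixed, let $V_c(\pi)$ be the least cost, under $c$, of a feasible
integer brick whose port equals $\pi$.

\begin{lemma}\label{Test}
Let $0\leq a<q\leq U$ be integers with $q\geq2$, and let
$t\geq8\lfloor\log_2q\rfloor+12$. In time polynomial in $t$ and $\log U$ one can
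equip a brick of order $t$ with bounds in $\{0,\pm1\}$ and with an integer cost
box $C'$ with endpoints in $[-2tU,2tU]$, so that the feasible port values are
$0$ and $1$ and the following hold.
\begin{enumerate}
\item[(i)] Every $c\in C'$ satisfies $V_c(0)+V_c(1)\leq0$. If equality holds,
then $V_c(1)\not\equiv a\pmod q$.
\item[(ii)] For every integer $\nu\not\equiv a\pmod q$ with $|\nu|<U$, some
$c\in C'$ satisfies $V_c(1)=\nu$ and $V_c(0)=-\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r:=\lfloor\log_2q\rfloor$ and write $q=\sum_{j=0}^rq_j2^j$ with
$q_j\in\{0,1\}$. The uncertain costs will be the $2r+3$ entries of an integer
vector
$$\gamma=(\nu,\ \rho,\ z_0,\dots,z_r,\ z'_0,\dots,z'_{r-1})\ ,$$
where $a+1\leq\rho\leq a+q-1$ and all other entries range over $[-3U,3U]$.
Let $F\subset\{0,\pm1\}^{2r+3}$ consist of the coefficient vectors of the $2r+2$
distinct linear forms
\begin{equation}\label{Forms}
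\nu,\quad \rho+\sum_{j=0}^rq_jz_j,\quad
\nu+z_j-z'_j,\quad \nu+z_j+z'_j-z_{j+1}\quad(0\leq j<r)\ .
\end{equation}
These forms all take the same value at $\gamma$ if and only if
\begin{equation}\label{Agree}
z_j=2^jz_0\ \ (j\leq r)\ ,\qquad z'_j=z_j\ \ (j<r)\ ,\qquad \nu=\rho+qz_0\ .
\end{equation}

{\em Variables.} Assign roles to $y_1,\dots,y_t$ in the following order. First
come the {\em data variables}: the port, and then a pair $\xi_i^+,\xi_i^-$ for each
entry $\gamma_i$. Next come two {\em selectors} $\eta_f^+,\eta_f^-$ for each
$f\in F$. All of these have bounds $0$ and $1$. Then comes one variable fixed at
$1$. This uses $1+(4r+6)+(4r+4)+1=8r+12$ variables, and the rest are fixed at $0$.

{\em Bounds.} Each selector has a {\em pattern}, which assigns $0$ or $1$ to every
data variable. With maxima taken entrywise, the patterns are
$$\begin{array}{llll}
\eta_f^+: & y_1=1, & \xi^+=\max(f,0), & \xi^-=\max(-f,0),\\
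\eta_f^-: & y_1=0, & \xi^+=\max(-f,0), & \xi^-=\max(f,0).
\end{array}$$
Start with the redundant bounds $-1\leq\sigma_{ij},\delta_{ij}\leq1$. For each
data variable $y_i$ and each selector $y_j$, impose $\delta_{ij}\geq0$ if the
pattern of $y_j$ assigns $1$ to $y_i$, and $\sigma_{ij}\leq0$ if it assigns $0$.
By \eqref{Brick} these bounds say $y_i\geq y_j$ and $y_i+y_j\leq1$, respectively.
So a selector equal to $1$ forces its pattern, and a selector equal to $0$
imposes nothing. The patterns are distinct, so at most one selector equals $1$.
Each selector is equal to $1$ in some feasible brick.

{\em Costs.} Let $M:=6(2r+3)U\leq2tU$. The $\delta$ variable that equals
$\xi_i^+-\xi_i^-$ gets the uncertain cost $\gamma_i$. Each selector gets cost
$-M$, the variable fixed at $1$ gets cost $M$, and all other costs are $0$.
This defines $C'$.

A feasible brick with $\eta_f^\pm=1$ costs $\pm f\gamma\leq\|\gamma\|_1\leq M/2$.
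One with all selectors equal to $0$ costs at least $M-\|\gamma\|_1\geq M/2$.
Therefore
$$V_c(1)=\min_{f\in F}f\gamma\ ,\qquad V_c(0)=-\max_{f\in F}f\gamma\ .$$
The sum is at most $0$. If it is $0$, then all the forms \eqref{Forms} agree, and
\eqref{Agree} gives $V_c(1)=\nu\equiv\rho\not\equiv a\pmod q$. This proves (i).
For (ii), take $\rho\in[a+1,a+q-1]$ congruent to $\nu$ modulo $q$, and define
the $z_j,z'_j$ by \eqref{Agree}. They are integers of absolute value at most
$2^r|\nu-\rho|/q\leq3U$, so this cost lies in $C'$, and all the forms equal $\nu$.
\end{proof}

We now connect the bricks. A {\em difference system} in integer unknowns
$\lambda_1,\dots,\lambda_K$ is a nonempty list of conditions
\begin{equation}\label{System}
\lambda_i-\lambda_j\not\equiv a\pmod q\ ,\qquad i\neq j,\quad 0\leq a<q,\quad q\geq2\ .
\end{equation}
Let $U$ be a common multiple of its moduli, let $q_{\max}$ be the largest modulus,
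and put $t:=8\lfloor\log_2q_{\max}\rfloor+12$. Form $H$ on the nodes $1,\dots,K$
by taking, for each condition \eqref{System}, an arc $i\to j$ labeled $(a,q)$ and
an arc $j\to i$ labeled $(-a\bmod q,\,q)$. Equip the brick on each arc as in
Lemma \ref{Test} for its label. This defines an instance of \eqref{Problem} with
matrix $A(H,t)$, in which $C$ is the product of the boxes of the bricks.

\begin{lemma}\label{Value}
The optimal value of this instance is $0$ if the difference system is solvable,
and is at most $-1$ otherwise.
\end{lemma}

\begin{proof}
Fix $c\in C$, and let $V_\alpha$ be the function $V_c$ of the brick on arc
$\alpha$. The bricks interact only through their ports, so
$$\varphi(c)=\min\Big\{\sum_\alpha V_\alpha(\pi_\alpha)\ :\
\pi\mbox{ is a $0/1$ circulation on }H\Big\}\ .$$
The arcs come in opposite pairs, so both the all-zero and the all-one vector are
circulations. In particular $X$ is nonempty, and Lemma \ref{Test}(i) gives
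$$2\varphi(c)\leq\sum_\alpha\big(V_\alpha(0)+V_\alpha(1)\big)\leq0\ .$$
As $\varphi(c)$ is an integer, it remains to determine when $\varphi(c)=0$ is
possible.

Suppose $\varphi(c)=0$. Then every summand above is $0$. Put
$\nu_\alpha:=V_\alpha(1)=-V_\alpha(0)$. By Lemma \ref{Test}(i), $\nu_\alpha$
avoids the residue class labeling $\alpha$. A $0/1$ circulation $\pi$ costs
$\sum_\alpha(2\pi_\alpha-1)\nu_\alpha$, and the circulation ${\bf 1}-\pi$ has the
opposite cost. Neither cost is negative, so both are $0$. Comparing with $\pi=0$,
we see that $\nu$ sums to $0$ on every directed cycle, and hence on every closed
directed walk. Each component of $H$ is strongly connected. Choose a root in
each, and let $\lambda_i$ be the sum of $\nu$ along a directed walk from $i$ to
its root. This does not depend on the walk, and
$\nu_\alpha=\lambda_i-\lambda_j$ for each arc $\alpha$ from $i$ to $j$.
So $\lambda$ solves the system.

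Conversely, let $\lambda$ be a solution. Reducing modulo $U$, we may assume
$0\leq\lambda_i<U$. Apply Lemma \ref{Test}(ii) to each arc $\alpha$ from $i$ to
$j$ with $\nu_\alpha:=\lambda_i-\lambda_j$. A vector of potential differences is
orthogonal to all circulations. So every $0/1$ circulation $\pi$ costs
$(2\pi-{\bf 1})\nu=0$, and $\varphi(c)=0$.
\end{proof}

The last lemma trades the number of unknowns against the size of $U$. It uses
Chinese remaindering as in \cite{SM}, together with the standard grouping of
vertices into blocks of logarithmic size, see \cite{LMS}.

\begin{lemma}\label{Color}
Given a graph with $s\geq2$ vertices and an integer $1\leq k\leq s$, one can
construct in polynomial time a difference system that is solvable if and only if
the graph is $3$-colorable. It has $2k$ unknowns and $s^{O(1)}$ conditions. Its
moduli are at most $s^{O(1)}$, and their least common multiple $U$ satisfies
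$\log U=O(s/k+\log s)$. The implied constants are absolute.
\end{lemma}

\begin{proof}
Put $\ell:=\lceil\log_3s\rceil$ and $h:=\lceil s/(k\ell)\rceil$. Partition the
vertices into possibly empty blocks $W_{ij}$ of size at most $\ell$, for
$1\leq i\leq k$ and $1\leq j\leq h$. Give the maps $W_{ij}\to\{1,2,3\}$ the codes
$0,\dots,3^{|W_{ij}|}-1$. Let $p_1,\dots,p_h,p'_1,\dots,p'_h$ be the first $2h$
primes exceeding $3^\ell$. They are among the first $5s$ primes, so they are
$O(s\log s)$. Their product has logarithm $O(h\log s)=O(s/k+\log s)$.

The unknowns are $\lambda_1,\dots,\lambda_k,\mu_1,\dots,\mu_k$. We impose the
following requirements, each by excluding all residues that violate it.
\begin{enumerate}
\item[(a)] For $i\geq2$ and all $j$, we require
$\lambda_i\equiv\lambda_1\pmod{p'_j}$ and $\mu_i\equiv\mu_1\pmod{p_j}$.
\item[(b)] For all pairs $(i,j)$ and $(i',j')$, equal or not, the residues of
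$\lambda_i-\mu_{i'}$ modulo $p_j$ and modulo $p'_{j'}$ must be codes of maps on
$W_{ij}$ and on $W_{i'j'}$, respectively. Moreover, these two maps must be
restrictions of one proper coloring of the subgraph induced by
$W_{ij}\cup W_{i'j'}$.
\end{enumerate}
Requirement (b) depends only on $\lambda_i-\mu_{i'}$ modulo $p_jp'_{j'}$, so the
size and time bounds follow.

Consider a solution. By (a), the residue of $\lambda_i-\mu_{i'}$ modulo $p_j$ does
not depend on $i'$, and so it determines one map on $W_{ij}$. Likewise its residue
modulo $p'_{j'}$ does not depend on $i$, and determines one map on $W_{i'j'}$.
Each block thus receives two maps. They coincide by (b) for equal pairs, and by
(b) for all pairs they form a proper coloring of the graph.

Conversely, let $\kappa_{ij}$ be the code of the restriction of a proper coloring
to $W_{ij}$. By the Chinese remainder theorem we can choose the unknowns so that,
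for all $i,j$,
$$\lambda_i\equiv\kappa_{ij},\ \ \mu_i\equiv0\pmod{p_j}\ ,\qquad
  \lambda_i\equiv0,\ \ \mu_i\equiv-\kappa_{ij}\pmod{p'_j}\ .$$
Then (a) and (b) hold.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
We treat the first column and then the two lower bounds.

\medskip\noindent{\em Entries (1,1) and (2,1):}
Gaussian elimination turns $Ax=b$ into an equivalent system $A'x=b'$ of full row
rank with an identity basis. Let $B$ be any column basis of $A'$ and $A'_j$ a
column outside it. The kernel vector with entries $B^{-1}A'_j$ on $B$, entry $-1$
at $j$, and $0$ elsewhere has minimal support. Its primitive integer multiple is
therefore a Graver element. Since $g_\infty(A)\leq1$, the entries of $B^{-1}A'_j$
are in $\{0,\pm1\}$. By Cramer's rule, exchanging one column of a basis preserves
the absolute value of its determinant. All bases are connected by such exchanges,
so all have determinant $\pm1$. As $A'$ contains an identity basis, it is totally
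unimodular. Also $b'$ is integer, since $X$ is nonempty.

A pointed polyhedron with a totally unimodular matrix and an integer right-hand
side has integer vertices \cite[Chapter 19]{Sch}. So $\varphi(c)$ is the value of
the linear relaxation. By duality, the maximum of $\varphi$ over the real box
$[d,e]$ equals
$$\max\{yb'+vl-wu\ :\ d\leq yA'+v-w\leq e,\ \ v,w\geq0\}\ .$$
This program has a finite optimum, a totally unimodular matrix and a pointed
feasible region. An optimal vertex can be found in polynomial time and is integer.
Then $c:=yA'+v-w$ lies in $C$ and solves \eqref{Problem}.

\medskip\noindent{\em Entry (1,2):}
Given a graph with $s$ vertices, apply Lemma \ref{Color} with $k=1$ and form the
instance of Lemma \ref{Value}. It has $K=2$, $E=s^{O(1)}$, $t=O(\log s)$ and
$\log U=O(s)$, and all entries of $A,b,l,u$ are in $\{0,\pm1\}$. By Lemma
\ref{Graver}, $g_\infty(A)\leq2$ and $\G(A)$ can be listed in time $s^{O(1)}$.
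So the whole input is produced in polynomial time. Its value is $0$ if the graph
is $3$-colorable and is negative otherwise, which proves NP-hardness.

\medskip\noindent{\em Entry (2,2):}
Repeat the construction with $k:=\lceil\sqrt{s/\log_2s}\,\rceil$. Now both
$(E3^t)^K=s^{O(k)}$ and $U$ are at most $2^{O(\sqrt{s\log s})}$.

It remains to shrink the costs. Put $R:=4tU$. Replace each variable $x_i$ by $R$
copies, using one of them in the old equations and adding equations that make
all copies equal. Give copy $j$, for $0\leq j<R$, the cost interval
$$\big[\,\lfloor(d_i+j)/R\rfloor\,,\ \lfloor(e_i+j)/R\rfloor\,\big]\ .$$
The lower endpoints sum to $d_i$ and the upper endpoints sum to $e_i$. So the total
cost of the copies ranges over exactly the integers in $[d_i,e_i]$, and the
optimal value is unchanged. Since $|d_i|,|e_i|\leq R/2$, each new interval lies in
$[0,1]$ or in $[-1,0]$. In the latter case negate the variable and its cost. Now
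$C\subseteq\{0,1\}^n$, and the entries of $A,b,l,u$ are still in $\{0,\pm1\}$.
Repeating and negating coordinates is an isomorphism of the integer kernels,
ordered by $\sqsubseteq$. Hence it maps the old Graver basis onto the new one,
whose norm is again at most $2$.

The resulting input is produced in time $2^{O(\sqrt{s\log s})}$, and its length
$N$ obeys the same bound. Thus $\log^2N/\log\log N=O(s)$. An algorithm running in
time $N^{o(\log N/\log\log N)}$ would decide $3$-colorability in time $2^{o(s)}$,
contrary to ETH.
\end{proof}

\section{Applications}

The applications in \cite{Rob} rest on $n$-fold products. Given matrices
$A_1,A_2$ with the same number of columns, their {\em $n$-fold product} is the
matrix of the system
$$\sum_{i=1}^nA_1x^i=b^0\ ,\qquad A_2x^i=b^i\quad(i=1,\dots,n)\ .$$
Let $B_t^{(n)}$ be this product when $A_2$ is the matrix of \eqref{Brick}, which
has $t^2$ columns, and $A_1$ is the single row $(1,0,\dots,0)$ that selects the
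port. On this family, the order of play has an exponential effect on the
dependence on $t$.

\begin{corollary}\label{Nfold}
Consider instances with matrix $B_t^{(n)}$ and a box $C$, and let $L$ be their
length without the Graver basis. The problem $\min_X\max_C$ is solvable in time
$2^{O(t)}L^{O(1)}$. Under ETH, the problem $\max_C\min_X$ is not solvable in time
$2^{2^{o(t)}}L^{O(1)}$.
\end{corollary}

\begin{proof}
Up to a redundant row, $B_t^{(n)}$ is $A(H,t)$ for the graph with two nodes and $n$
parallel arcs. Lemma \ref{Graver} lists its Graver basis in time
$2^{O(t)}n^{O(1)}$. With this basis given, $\min_X\max_C$ is polynomial by
\cite[Theorem 1.1]{Rob}.

In the instances for entry (1,2), $H$ has two nodes and arcs in both directions.
Negate the variables, the costs and the equations \eqref{Brick} of all bricks of
one direction, and drop one of the two conservation rows. The value is unchanged
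and the matrix becomes $B_t^{(E)}$, with $t=O(\log s)$ and $L=s^{O(1)}$. An
algorithm running in time $2^{2^{o(t)}}L^{O(1)}$ would decide $3$-colorability in
time $2^{s^{o(1)}}$.
\end{proof}

Our second application concerns approximation. The obvious approach to
\eqref{Problem} is to optimize over real costs and then round. For variables in
$\{0,\pm1\}$, its error bound is nearly the best possible.

\begin{corollary}\label{Approx}
Suppose that $X\subseteq\{0,\pm1\}^n$ and that $\G(A)$ is given. A cost $c\in C$
with $\varphi(c)$ within $n/2$ of the optimum of \eqref{Problem} can be found in
polynomial time. For each fixed $0<\varepsilon<1$, finding one within
$n^{1-\varepsilon}$ of the optimum is NP-hard, even if $g_\infty(A)\leq2$.
\end{corollary}

\begin{proof}
Over the real box, the problem is the linear program
$$\max\{\tau\ :\ d\leq c\leq e,\ \ \tau\leq cx\ \mbox{ for all }x\in X\}\ .$$
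Separating its constraints amounts to linear minimization over $X$, which is
polynomial given $\G(A)$. By the polynomial equivalence of separation and
optimization \cite[Theorem 6.4.9]{GLS}, the program can be solved in polynomial
time. Rounding each $c_i$ to a nearest integer gives a point of $C$ and changes
each $cx$ by at most $n/2$.

For hardness, take an instance from entry (1,2) with $n_0\geq2$ variables, and form
the direct sum of $R:=n_0^{\lceil1/\varepsilon\rceil}$ copies. Its Graver basis is
the union of those of the copies, padded with zeros. It has $n=Rn_0$ variables,
and $R>n^{1-\varepsilon}$. Its value is $0$ if the graph is $3$-colorable, and is
at most $-R$ otherwise. So a cost $c$ within $n^{1-\varepsilon}$ of the optimum
satisfies $\varphi(c)>-R$ if and only if the graph is $3$-colorable, and this
inequality can be tested in polynomial time.
\end{proof}

Our NP-hardness proof needs cost bounds written in binary. For unary data we have
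proved only the superpolynomial bound in entry (2,2), under ETH. Whether
\eqref{Problem} is strongly NP-hard with the Graver basis given remains open.

\begin{thebibliography}{99}\small

\bibitem{EHK} F. Eisenbrand, C. Hunkenschr\"oder, K.-M. Klein, M. Kouteck\'y,
A. Levin, S. Onn: An algorithmic theory of integer programming. arXiv:1904.01361.

\bibitem{FM} A. Frank, K. Murota: A discrete convex min-max formula for box-TDI
polyhedra. arXiv:2007.03507.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver: Geometric Algorithms and
Combinatorial Optimization. Springer (1988).

\bibitem{GW} C. Gr\"une, L. Wulf: Completeness in the polynomial hierarchy for many
natural problems in bilevel and robust optimization. arXiv:2311.10540.

\bibitem{HOW} R. Hemmecke, S. Onn, R. Weismantel: A polynomial oracle-time algorithm
for convex integer minimization. Math. Program. 126:97--117 (2011).

\bibitem{IPZ} R. Impagliazzo, R. Paturi, F. Zane: Which problems have strongly
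exponential complexity? J. Comput. System Sci. 63:512--530 (2001).

\bibitem{JKL} K. Jansen, K.-M. Klein, A. Lassota: The double exponential runtime is
tight for 2-stage stochastic ILPs. arXiv:2008.12928.

\bibitem{KY} P. Kouvelis, G. Yu: Robust Discrete Optimization and Its Applications.
Kluwer (1997).

\bibitem{LMS} D. Lokshtanov, D. Marx, S. Saurabh: Slightly superexponential
parameterized problems. SIAM J. Comput. 47:675--702 (2018).

\bibitem{NT} G.L. Nemhauser, L.E. Trotter: Properties of vertex packing and
independence system polyhedra. Math. Program. 6:48--61 (1974).

\bibitem{Onn} S. Onn: Nonlinear Discrete Optimization. European Mathematical
Society (2010).

\bibitem{Rob} S. Onn: Robust integer programming. arXiv:1402.2852 (2014).

\bibitem{PKGH} M. Poss, J. Kurtz, M. Goerigk, D. Henke: The complexity landscape of
robust (integer) linear programming. arXiv:2608.21574.

\bibitem{Sch} A. Schrijver: Theory of Linear and Integer Programming. Wiley (1986).

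\bibitem{SM} L.J. Stockmeyer, A.R. Meyer: Word problems requiring exponential time.
Proc. 5th ACM Symposium on Theory of Computing, 1--9 (1973).

\end{thebibliography}

\end{document}
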